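# The Worst-Case Error of the Degree Approximation to PageRank on Undirected Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On undirected graphs with a bounded degree ratio and a vanishing second eigenvalue, PageRank with a delocalized preference vector is known to be close to a mixture of that vector and the degree distribution. We determine how far these hypotheses can be weakened. Fix the damping factor $\alpha\in(0,1)$. We study the worst total variation error over all simple graphs with degree ratio at most $K$ and nontrivial random walk eigenvalues of modulus at most $\lambda\in(0,1)$. For the uniform preference vector we prove the following.

- The error tends to zero if and only if $\lambda(K-1)/\sqrt K\to0$. We also give the criterion for preference vectors of prescribed 2-norm.
- As $\lambda\to0$, the error follows an explicit staircase up to $o(1)$, uniformly in $K$. For $K=\lambda^{-2s}$ with fixed non-integer $s>0$ it tends to $\alpha-\alpha^{\lfloor s\rfloor+1}$, and no formula that uses only the degrees has a smaller limiting worst-case error.
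- For fixed $\lambda$ the error is $\alpha-\Theta(K^{-\eta})$, where $\eta=\frac12\Big(1-\frac{\operatorname{arccosh}(1/\lambda)}{\operatorname{arccosh}(1/(\alpha\lambda))}\Big)$.

The worst element-wise relative error, again for the uniform vector, is exactly $\alpha(K-1)$ for every $\lambda$.

**Keywords:** PageRank, undirected graphs, expander graphs, degree distribution, lower bounds

## 1 Introduction

PageRank is used to rank web pages [2] and to find clusters in graphs [3]. On an undirected graph it is often compared with the degree distribution, although the two coincide only when the preference vector is itself the degree distribution [4]. Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii [1] proved that PageRank is close in total variation to a mixture of the preference vector $\mathbf v$ and the degree distribution. They assumed that the ratio of the extreme degrees is bounded, that the nontrivial eigenvalues tend to zero, and that $\|\mathbf v\|_2=O(1/\sqrt n)$. They left open whether the bound on the degree ratio is needed. Li, Chien and Milenkovic [5] later proved mean-field approximations under weaker hypotheses for random graphs with independent edges. Henning, van der Hofstad and Litvak [6] showed that standard PageRank, multiplied by $n$, never exceeds the degree. We know of no earlier lower bound on the error of the mixture under the hypotheses of [1] or their relaxations.

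In this paper we determine the worst-case error. First, we find its order of magnitude in terms of all three hypotheses (Theorem 1). This shows that the degree condition cannot be dropped, and gives its weakest replacement. Then we study the range in which the approximation fails. For the uniform preference vector and a vanishing second eigenvalue, we find the error asymptotically, including the constants in every transition window (Theorem 2). For a fixed spectral gap, we find up to constant factors the rate at which the error approaches its largest possible value (Theorem 3). We also show that expansion gives no help with element-wise approximation (Theorem 4). The lower bounds are attained, in the limit, by arbitrarily large simple graphs.

Several of our tools have earlier sources. Chebyshev polynomials were applied to random walks and graph spectra in [7, 8]. The proof of Lemma 5 tests a supersolution against its own powers, as in Moser's method [9]. It also uses symmetrization and convexity in the way that Gouëzel, Mathéus and Maucourant [10], following Ledrappier, did to compare entropy and spectral radius on groups. The example in Theorem 3 is a truncated radial walk on a regular tree, familiar from the study of Ramanujan graphs [11]. We turn Markov chains into graphs using random Cayley graphs, as in [12].

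## 2 Definitions

Graphs are finite, simple and undirected, with no isolated vertices. Let $G$ have $n$ vertices, adjacency matrix $\mathbf A$ and degree vector $\mathbf d$, and put $\mathbf D=\operatorname{diag}(\mathbf d)$ and $\operatorname{vol}(G)=\sum_i d_i$. The matrix $\mathbf A\mathbf D^{-1}$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and we write $\lambda(G)=\max\{|\lambda_2|,|\lambda_n|\}$.

The damping factor $\alpha\in(0,1)$ is fixed throughout. For a probability vector $\mathbf v$, PageRank and its approximation from [1] are

$$\boldsymbol\pi=(1-\alpha)\sum_{t\ge0}\alpha^t(\mathbf A\mathbf D^{-1})^t\mathbf v,\qquad \overline{\boldsymbol\pi}=\frac{\alpha\,\mathbf d}{\operatorname{vol}(G)}+(1-\alpha)\mathbf v .$$

**Definition 1.** Let $0<\lambda<1$ and $K,L\ge1$. A pair $(G,\mathbf v)$ is *admissible* if

$$\lambda(G)\le\lambda,\qquad d_{\max}/d_{\min}\le K,\qquad n\|\mathbf v\|_2^2\le L .$$

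We denote by $\mathcal E(\lambda,K,L)$ the supremum of $d_{TV}(\boldsymbol\pi,\overline{\boldsymbol\pi})=\frac12\|\boldsymbol\pi-\overline{\boldsymbol\pi}\|_1$ over admissible pairs. The value $L=1$ forces $\mathbf v$ to be uniform, and we write $\mathcal E(\lambda,K)=\mathcal E(\lambda,K,1)$.

In this notation, the total variation theorem of [1] says that $\mathcal E\to0$ if $\lambda\to0$ while $K$ and $L$ stay bounded.

It is convenient to work with weights. A *chain* is a symmetric nonnegative matrix $W$ on a finite state set, with total mass one and positive row sums $\mu_i$. We write

$$\mathbb E\varphi=\sum_i\mu_i\varphi(i),\qquad (P\varphi)(i)=\sum_j\frac{W_{ij}}{\mu_i}\varphi(j),\qquad R=(1-\alpha)\sum_{t\ge0}\alpha^tP^t .$$

Norms of functions are taken with respect to $\mu$. The operator $P$ is self-adjoint on $L^2(\mu)$, and $\lambda(P)$ is its norm on functions of mean zero.

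A *density* is a function $f\ge0$ with $\mathbb Ef=1$. If the walk starts with density $f$, then it has density $P^tf$ at time $t$, and PageRank has density $Rf$. The error of the approximation has density

$$Rf-(1-\alpha)f-\alpha=(1-\alpha)\sum_{t\ge1}\alpha^t(P^tf-1)=\alpha(RPf-1).$$

Its total variation norm is therefore

$$\operatorname{err}(P,f)=\max_S\,(1-\alpha)\sum_{t\ge1}\alpha^t\,\mathbb E\big[1_S(1-P^tf)\big]=\alpha\big(1-\mathbb E\min\{RPf,1\}\big),\tag{1}$$

where $S$ ranges over sets of states. In particular, the error never exceeds $\alpha$.

An *admissible model* is a chain with two densities $f$ and $\sigma$ such that

$$\lambda(P)\le\lambda,\qquad \max\sigma\le K\min\sigma,\qquad \mathbb E[f^2/\sigma]\le L .$$

An admissible pair $(G,\mathbf v)$ gives such a model. Take $W=\mathbf A/\operatorname{vol}(G)$, let $f$ be the density of $\mathbf v$, and let $\sigma$ be the density of the uniform distribution. The following converse is proved in Appendix A.

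**Lemma 1.** *For every admissible model and every $\varepsilon>0$ there are arbitrarily large admissible pairs $(G,\mathbf v)$, with the vertices partitioned into blocks $V_i$ indexed by the states, such that:*

- *the masses of $V_i$ under the uniform distribution, the degree distribution, $\mathbf v$ and $\boldsymbol\pi$ are within $\varepsilon$ of $\mu_i\sigma(i)$, $\mu_i$, $\mu_if(i)$ and $\mu_i(Rf)(i)$, respectively;*
- *all vertices in blocks with the same value of $\sigma$ have the same degree.*

*Consequently, $\mathcal E(\lambda,K,L)$ is the supremum of $\operatorname{err}(P,f)$ over admissible models.*

For $M\ge1$, let $F(\lambda,M)$ be the supremum of $\operatorname{err}(P,f)$ over chains with $\lambda(P)\le\lambda$ and densities $f\le M$.

**Lemma 2.** *(a) Let $K>1$ and $M_x=(K-1)(1-x)/x$. Then*

$$\mathcal E(\lambda,K)=\sup\{xF(\lambda,M_x):\ 0<x<1,\ M_x\ge1\}.$$

*(b) Suppose that $\lambda(P)\le\lambda$ and that a state $0$ satisfies $1/\mu_0\le K(L-1)+1$. Then $f=1_{\{0\}}/\mu_0$ and $\sigma\propto1+(K-1)1_{\{0\}}$ form an admissible model.*

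**Proof:** (a) Since $\mathbb E[f^2/\sigma]=1+\mathbb E[(f-\sigma)^2/\sigma]$, the value $L=1$ forces $f=\sigma$. A constant $\sigma$ has zero error. Otherwise put $x=1-\min\sigma$ and write $\sigma=1-x+xf_1$. Then $f_1$ is a density and $f_1\le M_x$. Conversely, every density $f_1\le M_x$ gives in this way a $\sigma$ with $\max\sigma\le K\min\sigma$. By (1), $\operatorname{err}(P,\sigma)=x\operatorname{err}(P,f_1)$.

(b) We have $\mathbb E[f^2/\sigma]=1/(\mu_0\sigma(0))=(1/\mu_0+K-1)/K\le L$. ∎

## 3 Convergence in total variation

Our first result combines the three hypotheses into one parameter.

**Theorem 1.** *Let $0<\lambda<1$, $K,L\ge1$ and $\Delta=\sqrt{K(L-1)+(K-1)^2/K}$. Then*

$$\frac{\alpha(1-\alpha)}{16}\min\{1,\lambda\Delta\}\le\mathcal E(\lambda,K,L)\le\alpha\min\{1,\lambda\Delta\}.$$

*Observations:*

1. Convergence holds over the whole admissible class if and only if $\lambda\Delta\to0$. For the uniform vector and $K\ge2$, the bounded degree ratio of [1] can thus be relaxed to $K=o(\lambda^{-2})$, and no further.
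2. For regular graphs the criterion is $\lambda^2(L-1)\to0$. This is the exact amount of localization that the preference vector may have.
3. The upper bound is a small refinement of the estimate of order $\lambda\sqrt{KL}$ in the proof in [1]. The new part is the lower bound.

**Proof:** In an admissible model,

$$\operatorname{err}(P,f)\le\frac{1-\alpha}2\sum_{t\ge1}(\alpha\lambda)^t\|f-1\|_2\le\frac{\alpha\lambda}2\|f-1\|_2 .$$

Since $\sigma\le K$, we have $\|f-\sigma\|_2^2\le K(L-1)$. With $\varepsilon=\min\sigma$, we also have

$$\|\sigma-1\|_2^2\le(K\varepsilon-1)(1-\varepsilon)\le\frac{(K-1)^2}{4K}.$$

Hence $\|f-1\|_2\le2\Delta$, and the upper bound follows.

For the lower bound assume $\Delta>0$. Take any finite probability space with a nonconstant density $f$, and put

$$\chi=\|f-1\|_2,\qquad m=\|f-1\|_\infty,\qquad e=(f-1)/\chi,\qquad \ell=\min\{\lambda,\chi/(2m)\}.$$

Enlarge the space by an independent uniform sign $z$. On the enlarged space define

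$$W_{ij}=\mu_i\mu_j\big(1+\ell\,e(i)z(j)+\ell\,z(i)e(j)\big)\ge0 .$$

Then $Pe=\ell z$ and $Pz=\ell e$, and $P$ vanishes on the orthogonal complement of $1,e,z$. Thus $\lambda(P)=\ell\le\lambda$. For $S=\{z=-1\}$, the expectation in (1) equals $\chi\ell^t/2$ for odd $t$ and zero for even $t$. Therefore

$$\operatorname{err}(P,f)\ge\frac{\alpha(1-\alpha)}2\min\Big\{\lambda\chi,\frac{\chi^2}{2m}\Big\}.\tag{2}$$

We apply (2) to two-point spaces. If $L\le2$, put $s=\sqrt{L-1}$ and take

$$\mu=\frac{(1,K)}{K+1},\qquad \sigma=\frac{K+1}2\Big(1,\frac1K\Big),\qquad f=\frac{K+1}2\Big(1+s,\frac{1-s}K\Big).$$

Then $\mathbb E[f^2/\sigma]=L$, $m=(K-1+(K+1)s)/2$ and $\chi=m/\sqrt K\ge\Delta/2$. The quantity $\chi^2/m=m/K=\chi/\sqrt K$ is at least $1/4$ when $K\ge2$, and at least $\Delta/4$ when $K\le2$. Now (2) gives the claim.

If $L\ge2$, use Lemma 2(b) with $1/\mu_0=K(L-1)+1$. Then $\chi^2=m=K(L-1)\ge\Delta^2/2$, and (2) again gives the claim. ∎

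## 4 Graphs with a vanishing second eigenvalue

In this section the preference vector is uniform and $\lambda\to0$, while $K$ may grow at any rate. We use the notation

$$\gamma_t(M)=2(\lambda/2)^t\sqrt M,\qquad t\ge0 .$$

### 4.1 Layered chains

We first bound the contribution of a single step to (1).

**Lemma 3.** *Let $\lambda(P)\le\lambda$, let $f\le M$ be a density, and let $\mu(S)=y$. For $t\ge1$,*

$$\mathbb E[1_S(1-P^tf)]\le\min\big\{y,\ \gamma_t(M)\sqrt{y(1-y)}\big\}+\min\{1,C_t\lambda^2\},$$

*where $C_t$ depends only on $t$.*

**Proof:** The left side is at most $y\le1$. The Chebyshev polynomial $T_t$ has leading coefficient $2^{t-1}$, has no term of degree $t-1$, and is bounded by one on $[-1,1]$. Hence

$$P^t=2(\lambda/2)^t\,T_t(P/\lambda)+\sum_{j\le t-2}c_{tj}\lambda^{t-j}P^j$$

with absolute constants $c_{tj}$. Apply this identity to $1-f$, which has mean zero and norm at most $\sqrt M$, and take the inner product with $1_S-y$. By Cauchy–Schwarz, the first term contributes at most $\gamma_t(M)\sqrt{y(1-y)}$. The others contribute at most $\lambda^2\sum_j|c_{tj}|$, because $|\mathbb E[1_S(1-P^jf)]|\le1$ for every $j$. ∎

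One chain and one set attain these bounds for all the relevant $t$ at once. The walk crosses a sequence of small layers, each about $\lambda^{-2}$ times heavier than the last, and then enters the bulk with a bias. The construction is in Appendix B.

**Lemma 4.** *Fix an integer $k\ge1$ and $y\in(0,1)$. Let $\lambda\to0$ and let $M$ vary so that $\gamma_{k-1}(M)\to\infty$. For small enough $\lambda$ there are chains on the states $0,1,\dots,k,*$ with*

$$\lambda(P)\le\lambda,\qquad \mu_0=1/M,\qquad \mu_0+\dots+\mu_{k-1}\to0,\qquad \mu_*\to y,$$

*such that the walk $X_t$ started at $0$ satisfies $\mathbb P(X_t=t)\to1$ for $t<k$, and*

$$y-\mathbb P(X_k=*)\ge\min\big\{y,\ \gamma_k(M)\sqrt{y(1-y)}\big\}-o(1).$$

### 4.2 Asymptotic error

**Theorem 2.** *As $\lambda\to0$, uniformly in $K\ge1$,*

$$\mathcal E(\lambda,K)=\max_{0\le z\le1}\ (1-\alpha)\sum_{t\ge1}\alpha^t\min\Big\{z^2,\ 2(\lambda/2)^t\sqrt K\,z(1-z)\Big\}+o(1).$$

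*Observations:*

1. The usual spectral estimate would put $\lambda^t$ in place of $2(\lambda/2)^t$. It is too large by a factor $2^{t-1}$ in the $t$-th transition window.
2. The parameter $z$ reflects a trade-off. A large error needs many vertices of low degree, but enough vertices of high degree must remain to carry the volume.

**Proof:** Put

$$\psi(y)=(1-\alpha)\sum_{t\ge1}\alpha^t\min\big\{y,\gamma_t(M)\sqrt{y(1-y)}\big\}.$$

We claim that, uniformly in $M\ge1$,

$$F(\lambda,M)=\max_{0\le y\le1}\psi(y)+o(1).\tag{3}$$

The upper bound follows from (1) and Lemma 3, because $\sum_t\alpha^t\min\{1,C_t\lambda^2\}\to0$.

For the lower bound, note that $\psi$ is concave with values in $[0,1]$. For even $N\ge4$, its maximum over $\{1/N,\dots,(N-1)/N\}$ is therefore at least $(1-2/N)\max\psi$. So it suffices to prove $F(\lambda,M)\ge\psi(y)-o(1)$ for each fixed $y\in(0,1)$, along every sequence of pairs $(\lambda,M)$ with $\lambda\to0$. Passing to a subsequence, we may assume that every $\gamma_t(M)$ has a limit in $[0,\infty]$. There are three cases.

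- If $\gamma_0(M)$ is bounded, then $\psi(y)\to0$ and there is nothing to prove.
- Suppose that $k\ge1$ is the first index for which the limit is finite. Use Lemma 4 with $f=M1_{\{0\}}$, and take $S=\{*\}$ in (1). For $t\le k$, the term in (1) is at least the corresponding term of $\psi(y)$, up to $o(1)$. The terms with $t>k$ contribute $O(\lambda^{k+1}\sqrt M)=o(1)$ to both sums.
- If all the limits are infinite, the same construction with any fixed $k$ gives $F(\lambda,M)\ge\psi(y)-2\alpha^k-o(1)$. Let $k\to\infty$.

This proves (3).

The theorem is clear for $K=1$, so let $K>1$. By Lemma 2(a) and (3), $\mathcal E(\lambda,K)$ differs by $o(1)$ from the supremum of

$$(1-\alpha)\sum_{t\ge1}\alpha^t\min\Big\{xy,\ 2(\lambda/2)^t\sqrt{(K-1)\,x(1-x)\,y(1-y)}\Big\}$$

over $y\in[0,1]$ and $x\in(0,1)$ with $M_x\ge1$. When $M_x<1$ this expression is at most $\lambda$, so the restriction on $M_x$ can be dropped. Replacing $K-1$ by $K$ changes the expression by at most $\lambda$. Finally, with $z=\sqrt{xy}$ we have $(1-x)(1-y)\le(1-z)^2$, with equality when $x=y$. ∎

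**Corollary 1.** *Let $\lambda\to0$.*

*(a) If $\lambda\sqrt K\to\gamma\in[0,\infty)$, then $\mathcal E(\lambda,K)$ tends to $\alpha(1-\alpha)\gamma/4$ when $\gamma\le1$, and to $\alpha(1-\alpha)\gamma^2/(1+\gamma)^2$ when $\gamma\ge1$.*

*(b) If $\lambda^k\sqrt K\to\infty$ and $\lambda^{k+1}\sqrt K\to0$ for a fixed integer $k\ge1$, then $\mathcal E(\lambda,K)\to\alpha-\alpha^{k+1}$.*

*(c) If $\lambda^k\sqrt K\to\infty$ for every $k$, then $\mathcal E(\lambda,K)\to\alpha$.*

**Proof:** In (a) only the term $t=1$ survives. It is largest at $z=\max\{1/2,\gamma/(1+\gamma)\}$. In (b), for each $z<1$ the first $k$ minima tend to $z^2$, while the others tend to zero uniformly in $z$. Let $z\to1$. Part (c) follows in the same way. ∎

On the flat steps of this staircase the error is not a defect of the particular formula $\overline{\boldsymbol\pi}$. The degrees do not contain the missing information.

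**Corollary 2.** *Assume the hypotheses of Corollary 1(b). Let $\widehat{\boldsymbol\pi}$ be any rule that produces a probability vector from $\mathbf d$, $\alpha$, $\lambda$ and $K$. Then there are admissible graphs, with uniform preference vector, for which*

$$d_{TV}(\boldsymbol\pi,\widehat{\boldsymbol\pi})\ge\alpha-\alpha^{k+1}-o(1).$$

**Proof:** Fix $x\in(0,1)$. Apply Lemma 4 with $k+1$ in place of $k$, with $y=1/2$ and with $M=M_x$. Take $f=\sigma=1-x+xM1_{\{0\}}$, and realize this model by Lemma 1 with $\varepsilon\to0$.

Let $U=V_1\cup\dots\cup V_k$ and let $H$ be the complement of $V_0$. Then $\boldsymbol\pi(U)\ge x(\alpha-\alpha^{k+1})-o(1)$ and $|U|/|H|\to0$. All vertices of $H$ have the same degree, so permuting their labels changes neither $\mathbf d$ nor $\widehat{\boldsymbol\pi}$. By averaging, some permutation gives $\widehat{\boldsymbol\pi}(U)\le|U|/|H|$. Let $x\to1$. ∎

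## 5 Graphs with a fixed spectral gap

We now fix $\lambda\in(0,1)$. In this section and in Appendix C, the positive constants $c$ and $C$ depend only on $\alpha$ and $\lambda$ unless stated otherwise, and may change between occurrences. Put

$$\theta=\frac{\operatorname{arccosh}(1/(\alpha\lambda))}{\operatorname{arccosh}(1/\lambda)}>1,\qquad \zeta=\frac{\theta-1}{\theta+1},\qquad \eta=\frac{\theta-1}{2\theta}.$$

**Theorem 3.** *For all $K\ge1$,*

$$cK^{-\eta}\le\alpha-\mathcal E(\lambda,K)\le CK^{-\eta}.$$

*For all $K\ge1$ and $L\ge2$,*

$$c(KL)^{-\zeta}\le\alpha-\mathcal E(\lambda,K,L)\le C(KL)^{-\zeta}.$$

*Discussion:* By (1), $\alpha-\operatorname{err}(P,f)$ is $\alpha$ times the overlap between the degree distribution and the part of PageRank that has made at least one step. The theorem gives the least overlap that expansion guarantees, with no logarithmic loss. For example, $\alpha=0.85$ and $\lambda=1/2$ give $\eta\approx0.061$. The uniform vector has a smaller exponent because it must put some mass on the vertices of high degree.

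The main step is the following inequality.

**Lemma 5.** *If $\lambda(P)\le\lambda$ and $f$ is a density with $\mathbb Ef^2\le M$, then $\mathbb E\min\{Rf,1\}\ge cM^{-\zeta}$.*

**Proof:** We first prove an inequality for two numbers, then sum it over the edges, and finally use it with two different exponents. Until the last step, constants may also depend on the exponent $u\in(0,1)$.

*Step 1.* For $X\ge1$ define

$$\Gamma_u(X)=\cosh\big((2/u-1)\operatorname{arccosh}X\big)-X/\alpha .$$

This function is convex. Indeed, with $\vartheta=2/u-1>1$ and $X=\cosh x$, its derivative is $\vartheta\sinh(\vartheta x)/\sinh x-1/\alpha$. This increases with $x$, because $x\coth x$ does.

Also $\Gamma_u(1)<0$ and $\Gamma_u(X)\to\infty$ as $X\to\infty$. So $\Gamma_u$ has a unique zero $1/\ell_u$, with $0<\ell_u<1$, and its derivative there is positive. With $\kappa_u=\ell_u/\Gamma_u'(1/\ell_u)$, the tangent line at the zero gives

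$$\kappa_u\Gamma_u(X)\ge\ell_uX-1 .$$

For $a,b>0$ put

$$H_u(a,b)=(ab)^{u/2}-\frac{\ell_u}2(a^u+b^u)+\frac{\kappa_u}2\Big(a^{u-1}b+b^{u-1}a-\frac{a^u+b^u}\alpha\Big).$$

If $X=\cosh\big(\frac u2\log\frac ab\big)$, then

$$H_u(a,b)=(ab)^{u/2}\big(1-\ell_uX+\kappa_u\Gamma_u(X)\big)\ge0 .$$

Moreover $H_u(1,1)=1-\ell_u-\nu_u$, where $\nu_u=\kappa_u(1-\alpha)/\alpha>0$. Since $H_u$ is Lipschitz on $[1,2]^2$ and nonnegative everywhere, for all $a,b\ge1$ we have

$$H_u(a,b)\ge1-\ell_u-\nu_u-C\big(\min\{a-1,1\}+\min\{b-1,1\}\big).\tag{4}$$

*Step 2.* Let

$$h=1+Rf,\qquad \delta=\mathbb E\min\{Rf,1\},\qquad Y(u)=\mathbb Eh^u-1 .$$

Since $h\ge1$ and $\mathbb Eh=2$, we have $0\le Y(u)\le1$. The PageRank equation reads

$$Ph-h/\alpha=-\frac{1-\alpha}\alpha(1+f).$$

With $\varphi=h^{u/2}$, the symmetry of $W$ therefore gives

$$\sum_{i,j}W_{ij}H_u(h(i),h(j))=\mathbb E[\varphi P\varphi]-\ell_u\mathbb E\varphi^2-\nu_u\mathbb E[(1+f)h^{u-1}].$$

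By (4), the left side is at least $1-\ell_u-\nu_u-C\delta$. On the right side we use

$$\mathbb E[\varphi P\varphi]\le\lambda\mathbb E\varphi^2+(1-\lambda)(\mathbb E\varphi)^2,\qquad (\mathbb E\varphi)^2\le1+3Y(u/2),$$

together with $\mathbb E\varphi^2=1+Y(u)$ and $\mathbb Eh^{u-1}\ge\mathbb Eh^{-1}\ge1-\delta$. The constant terms cancel, and we obtain

$$(\ell_u-\lambda)Y(u)+\nu_u\mathbb E[fh^{u-1}]\le3Y(u/2)+C\delta .\tag{5}$$

*Step 3.* Let $p=1-\zeta$, so that $2/p-1=\theta$. By the definition of $\theta$, we have $\Gamma_p(1/\lambda)=0$ and $\Gamma_{p/2}(1/\lambda)>0$. Hence $\ell_p=\lambda$ and $\ell_{p/2}>\lambda$.

For every $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$a^{p/4}-1\le\varepsilon(a^{p/2}-1)+C_\varepsilon\min\{a-1,1\}\qquad(a\ge1).$$

The first term suffices for large $a$, and the second for bounded $a$. Thus $Y(p/4)\le\varepsilon Y(p/2)+C_\varepsilon\delta$. Take $\varepsilon=(\ell_{p/2}-\lambda)/6$. Then (5) with $u=p/2$ gives $Y(p/2)\le C\delta$, and (5) with $u=p$ gives

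$$\mathbb E[fh^{-\zeta}]\le C\delta .$$

Finally, $R$ is a contraction on $L^2(\mu)$, so $\mathbb E[fh]\le1+M\le2M$. Jensen's inequality for the probability measure $f\mu$ gives $\mathbb E[fh^{-\zeta}]\ge(2M)^{-\zeta}$. ∎

The matching example is a *biased path*. For $q>1$ and $N\ge1$, this is the chain on $0,\dots,N$ with

$$W_{j-1,j}=W_{j,j-1}=q^j/Z\quad(1\le j\le N),\qquad W_{NN}=q^{N+1}/Z,$$

all other entries being zero. Here $Z$ normalizes the total mass. The next lemma is proved in Appendix C.

**Lemma 6.** *(a) The biased path satisfies $\lambda(P)\le2\sqrt q/(1+q)$.*

*(b) For every $M\ge1$ there is a chain with $\lambda(P)\le\lambda$ and a state $0$ with $1/\mu_0\le M$, such that $f=1_{\{0\}}/\mu_0$ satisfies $\mathbb E\min\{RPf,1\}\le CM^{-\zeta}$.*

**Proof of Theorem 3:** Since $\mathbb E(Pf)^2\le\mathbb Ef^2$, Lemma 5 applied to $Pf$ and identity (1) give

$$\alpha-\operatorname{err}(P,f)\ge c\,(\mathbb Ef^2)^{-\zeta}.\tag{6}$$

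Every admissible model has $\mathbb Ef^2\le KL$, which gives the lower bound in the second statement. The upper bound there follows from Lemmas 6(b) and 2(b) with $M=K(L-1)+1\ge KL/2$.

By (6) and Lemma 6(b), we also have $cM^{-\zeta}\le\alpha-F(\lambda,M)\le CM^{-\zeta}$ for all $M\ge1$. The first statement is trivial for $K=1$. For $K>1$, Lemma 2(a) gives

$$\alpha-\mathcal E(\lambda,K)=\inf_{x:\,M_x\ge1}\big\{\alpha(1-x)+x(\alpha-F(\lambda,M_x))\big\}.$$

Note that $(1-\eta)\zeta=\eta$. If $1-x\ge K^{-\eta}/2$, the first term is at least $cK^{-\eta}$. Otherwise $x\ge1/2$ and $M_x\le K^{1-\eta}$, so the second term is at least $cK^{-\eta}$.

Conversely, for large $K$ the choice $1-x=K^{-\eta}$ gives $M_x\ge K^{1-\eta}/2\ge1$, and both terms are at most $CK^{-\eta}$. For bounded $K$ the upper bound is trivial. ∎

## 6 Element-wise convergence

For Chung–Lu graphs, [1] also proves that the largest relative error of an entry tends to zero, under conditions on the expected degrees and on $\mathbf v$. That result cannot be extended to all expanders with a bounded degree ratio.

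**Theorem 4.** *For every $\lambda\in(0,1)$ and $K\ge1$, the supremum of $\max_i|\pi_i-\overline\pi_i|/\overline\pi_i$ over admissible graphs with the uniform preference vector equals $\alpha(K-1)$.*

**Proof:** Here $f=\sigma$, and the relative error at a state is

$$\frac{\alpha\,|RP\sigma-1|}{(1-\alpha)\sigma+\alpha}.$$

Let $\varepsilon=\min\sigma\in[1/K,1]$. Then $\varepsilon\le RP\sigma\le K\varepsilon$, and the denominator is at least $\varepsilon$. So the relative error is at most $\alpha\max\{K-1/\varepsilon,\ 1/\varepsilon-1\}\le\alpha(K-1)$.

For the lower bound, fix $k\ge1$ and take the biased path with $N=k+1$ and $q\to\infty$. By Lemma 6(a), eventually $\lambda(P)\le\lambda$. Let $\sigma$ be proportional to $K$ on the states $1,\dots,k$ and to $1$ on the states $0$ and $N$. Since $\mu_N\to1$, the constant of proportionality tends to one.

For each fixed $t$, the walk from $0$ is at $\min\{t,N\}$ at time $t$ with probability tending to one. Hence $(RP\sigma)(0)\to K(1-\alpha^k)+\alpha^k$, and the relative error at $0$ tends to $\alpha(K-1)(1-\alpha^k)$.

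By Lemma 1, admissible graphs approach this value for the total mass of the block $V_0$. Some vertex of $V_0$ has relative error at least that of the block. Let $k\to\infty$. ∎

## 7 Conclusions

The mixture of the preference vector and the degree distribution approximates PageRank on all admissible graphs exactly when $\lambda\Delta\to0$. Past this threshold, for the uniform vector and small $\lambda$, each further factor of about $\lambda^{-2}$ in the degree ratio lets one more step of the walk stay away from equilibrium. Theorem 2 locates these steps precisely, and Theorem 3 gives the power law that replaces them when the spectral gap is fixed.

These are worst-case statements, and a particular random graph model may behave much better. It remains open to find the leading constants in Theorem 3, and the smallest number of vertices at which the worst case is nearly attained.

## Appendix A: Proof of Lemma 1

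Write $f=\sigma(1+\xi)$. Then $\xi\ge-1$, $\mathbb E[\sigma\xi]=0$ and $\mathbb E[\sigma\xi^2]\le L-1$. We first perturb the model to make it rational.

For a small $\varepsilon'>0$, replace $W$ by $(1-\varepsilon')W+\varepsilon'\mu\mu^T$ and $\xi$ by $(1-\varepsilon')\xi$. Now all entries of $W$ are positive, $\lambda(P)<\lambda$ and $\xi>-1$. Also, either $\xi=0$ or $\mathbb E[\sigma\xi^2]<L-1$.

Next replace $W$ by a nearby symmetric rational matrix of total mass one. If $\sigma$ is not constant, replace each of its values by a nearby rational, rounding the largest down and the smallest up, and rescale to mean one. Finally subtract the small constant $\mathbb E[\sigma\xi]$ from $\xi$. If these changes are small enough, the model stays admissible, equal values of $\sigma$ stay equal, and the masses in the statement move by less than $\varepsilon$.

We now realize the perturbed model exactly. Write $\mu_i\sigma(i)=n_i/n_0'$ with positive integers $n_i$ and $n_0'$. Choose a positive integer $t_0$ for which all the numbers $m_{ij}=t_0W_{ij}/(n_in_j)$ are integers. Let $r$ be large and put $s=\lfloor2^{r/2}\rfloor$.

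For each unordered pair $\{i,j\}$, including $i=j$, choose a uniformly random set $S_{ij}\subset\mathbb F_2^r\setminus\{0\}$ of size $sm_{ij}$. Put

$$V_i=\{i\}\times\{1,\dots,n_i\}\times\mathbb F_2^r,$$

and join $(i,a,x)$ to $(j,b,y)$ when $x+y\in S_{ij}$. This defines a simple graph.

Each vertex of $V_i$ has $st_0W_{ij}/n_i$ neighbours in $V_j$. Its degree is therefore $st_0/(n_0'\sigma(i))$, and the walk moves from it into $V_j$ with probability $W_{ij}/\mu_i$. Let $\mathbf v$ equal $(1+\xi(i))/n$ on $V_i$. Then the degree ratio is at most $K$, we have $n\|\mathbf v\|_2^2\le L$, and all block masses are those of the model.

It remains to bound $\lambda(G)$. For each character $\chi$ of $\mathbb F_2^r$, the matrix $\mathbf D^{-1}\mathbf A$ preserves the functions of the form $\varphi(i,a)\chi(x)$. It acts on $\varphi$ by the matrix with entries

$$\frac{W_{ij}}{\mu_in_j}\cdot\frac1{|S_{ij}|}\sum_{x\in S_{ij}}\chi(x).$$

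For the trivial character, the eigenvalues are those of $P$ together with zeros. For any other character, the absolute row sums are at most the largest modulus of an average of $\chi$ over one of the sets $S_{ij}$.

Such an average has expectation $-1/(2^r-1)$. Hoeffding's inequality [13] states that the mean of at least $s$ samples, drawn without replacement from values in $[-1,1]$, deviates from its expectation by $\lambda/2$ or more with probability at most $2e^{-s\lambda^2/8}$. There are only $O(2^r)$ averages. So for large $r$ some choice of the sets makes them all at most $\lambda$ in modulus, and then $\lambda(G)\le\lambda$. ∎

## Appendix B: Proof of Lemma 4

If $k=1$, let $\omega_1=1$. If $k\ge2$, let $\omega_1=\omega_k=1/\sqrt2$ and let the other $\omega_j$ equal $1/2$. Then $\prod_j\omega_j=2^{1-k}$, and for all real $u_0,\dots,u_k$,

$$2\sum_{j=1}^k\omega_j|u_{j-1}u_j|\le\sum_{j=0}^ku_j^2 .\tag{7}$$

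For $k\ge2$, this follows by using $\sqrt2|ab|\le a^2+b^2/2$ at the two ends and $|ab|\le(a^2+b^2)/2$ elsewhere.

**The chain.** Write $\gamma_t=\gamma_t(M)$. Set $\mu_0=1/M$ and $\mu_j=\mu_{j-1}/(\lambda\omega_j)^2$ for $1\le j<k$. Then

$$\sqrt{\mu_{k-1}}=\lambda\omega_k/\gamma_k=2\omega_k/\gamma_{k-1}\to0 .$$

These masses increase with $j$, so $\rho=\sum_{j<k}\mu_j\to0$. Put

$$\mu_k=(1-y)(1-\rho),\qquad \mu_*=y(1-\rho),\qquad \tau=\min\big\{1,\gamma_k\sqrt{(1-y)/y}\big\}.$$

For small $\lambda$ we have $\mu_k\ge\mu_{k-1}$. We also have

$$\tau\sqrt{\mu_{k-1}}\le\lambda\omega_k\sqrt{(1-y)/y}.\tag{8}$$

Let $B$ be the symmetric matrix whose only nonzero entries are $B_{j-1,j}=B_{j,j-1}=w_j$, where

$$w_j=(1-\lambda^2)\mu_{j-1}\quad(1\le j<k),\qquad w_k=(1-\lambda^2)\tau\mu_{k-1}.$$

Let $b$ be its vector of row sums. For $1\le j<k$ we have $w_j\le\lambda^2\mu_j$ and $w_{j+1}\le(1-\lambda^2)\mu_j$, so $b_j\le\mu_j$. The same inequality clearly holds at $0$, $k$ and $*$. Moreover $\sum_ib_i\le2\rho$. With $r=\mu-b$, the matrix

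$$W=B+\frac{rr^T}{\sum_ir_i}$$

is thus a chain with row sums $\mu$.

**The spectrum.** Let $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=1$. Since $r^T\varphi=-b^T\varphi$,

$$\mathbb E[\varphi P\varphi]=\varphi^TB\varphi+\frac{(b^T\varphi)^2}{1-\sum_ib_i}.\tag{9}$$

All estimates below are uniform in $\varphi$. Put $u_j=\sqrt{\mu_j}\,|\varphi(j)|$ for $j<k$, and $u_k=(\mu_k\varphi(k)^2+\mu_*\varphi(*)^2)^{1/2}$. Then $\sum_ju_j^2=1$. Write

$$\varphi(k)=\big[(1-y)\varphi(k)+y\varphi(*)\big]+y\big(\varphi(k)-\varphi(*)\big).$$

Since $\mathbb E\varphi=0$, the bracket has modulus at most $\sqrt\rho/(1-\rho)$. Also $y(1-y)(\varphi(k)-\varphi(*))^2\le u_k^2/(1-\rho)$. Hence

$$|\varphi(k)|\le\sqrt{y/(1-y)}\,\big(u_k+o(1)\big).$$

Together with (8), this gives

$$w_k|\varphi(k-1)\varphi(k)|\le\lambda\omega_ku_{k-1}\big(u_k+o(1)\big).$$

For $j<k$, the definition of $\mu_j$ gives $w_j|\varphi(j-1)\varphi(j)|\le\lambda\omega_ju_{j-1}u_j$. By (7), $|\varphi^TB\varphi|\le\lambda(1+o(1))$.

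Next, $b^T\varphi=\sum_jw_j(\varphi(j-1)+\varphi(j))$. A term with $j<k$ has modulus at most $2\sqrt{\mu_{j-1}}\le2\lambda$. The last term has modulus at most $2\tau\sqrt{\mu_{k-1}}$, which is $O(\lambda)$ by (8). The second term of (9) is therefore $O(\lambda^2)$, and $\lambda(P)\le\lambda(1+o(1))$.

**The walk.** For $1\le j<k$, the walk moves from $j-1$ to $j$ with probability at least $1-\lambda^2$. It moves from $k-1$ to $*$ with probability

$$\frac{r_{k-1}\,\mu_*}{\mu_{k-1}\sum_ir_i}\le\big(1-(1-\lambda^2)\tau\big)\frac{\mu_*}{1-2\rho}=(1-\tau)y+o(1).$$

Since $\tau y=\min\{y,\gamma_k\sqrt{y(1-y)}\}$, the claims about the walk follow.

Finally, replace $W$ by $(1-\varepsilon)W+\varepsilon\mu\mu^T$ for a suitable $\varepsilon=o(1)$. This makes $\lambda(P)\le\lambda$, and changes the law of the first $k$ steps by $o(1)$. ∎

## Appendix C: Proof of Lemma 6

(a) We have $\mu_0=q/Z$ and $\mu_j=q^j(1+q)/Z$ for $1\le j\le N$. Put $\ell=2\sqrt q/(1+q)$. The operator $P$ is similar to the symmetric matrix with entries $W_{ij}/\sqrt{\mu_i\mu_j}$.

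The entry of this matrix between $0$ and $1$ is $(1+q)^{-1/2}\le\ell/\sqrt2$. Its other entries between consecutive states equal $\ell/2$. By (7), its off-diagonal part has norm at most $\ell$. Its diagonal part is positive semidefinite of rank one. By interlacing, all eigenvalues other than the largest lie in $[-\ell,\ell]$.

(b) Let $\beta=\operatorname{arccosh}(1/\lambda)$, $q=e^{2\beta}$ and $s=(\theta-1)/2$. Then $2\sqrt q/(1+q)=\lambda$, so the biased path has $\lambda(P)\le\lambda$. Also $s/(1+s)=\zeta$, and

$$\frac{q^{1+s}+q^{-s}}{1+q}=\frac{\cosh(\theta\beta)}{\cosh\beta}=\frac1\alpha .\tag{10}$$

Put $\phi(j)=q^{sj}+q^s/(1-\alpha)$. Then $\alpha P\phi\le\phi$. At the states $1\le j<N$ this follows from (10). At $N$ it also follows from (10), since the walk stays put instead of moving up. At $0$ it holds by the choice of the additive constant.

Thus $\alpha^t\phi(X_t)$ is a nonnegative supermartingale. Let $\tau_J$ be the time at which the walk from $0$ first hits a state $J\in\{1,\dots,N\}$. By optional stopping, the expectation of $\alpha^{\tau_J}$ is at most $Cq^{-sJ}$.

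The distribution with density $RPf$ gives the states $j\ge J$ a total mass of at most

$$(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P(\tau_J\le t+1).$$

This is the expectation of $\alpha^{\tau_J-1}$, so it is at most $Cq^{-sJ}$. The states $j<J$ have $\mu$-mass at most $Cq^{J-N}$. With $J=\lceil N/(1+s)\rceil$, we obtain

$$\mathbb E\min\{RPf,1\}\le C\big(q^{-sJ}+q^{J-N}\big)\le Cq^{-\zeta N}.$$

Finally, $1/\mu_0\le C_1q^N$ for a constant $C_1$ depending only on $q$. Choose the largest $N\ge1$ with $C_1q^N\le M$. If there is no such $N$, then $M$ is bounded and the one-state chain suffices. ∎

## References

[1] K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova and A. Raigorodskii. PageRank in undirected random graphs. arXiv:1511.04925.

[2] L. Page, S. Brin, R. Motwani and T. Winograd. The PageRank citation ranking: bringing order to the web. Technical report, Stanford InfoLab, 1999.

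[3] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *Proc. FOCS*, 2006, 475–486.

[4] V. Grolmusz. A note on the PageRank of undirected graphs. *Inform. Process. Lett.* 115 (2015), 633–634.

[5] P. Li, E. Chien and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. arXiv:1905.10881.

[6] F. Henning, R. van der Hofstad and N. Litvak. Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730.

[7] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109 (1985), 399–405.

[8] F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.* 7 (1994), 443–457.

[9] J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14 (1961), 577–591.

[10] S. Gouëzel, F. Mathéus and F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.

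[11] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* 26 (2016), 1190–1216.

[12] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5 (1994), 271–284.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
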